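# Distributed Event-Based State Estimation with Symmetric Log-Concave Noise: The Trade-Off Between Performance and Communication Under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents observe a linear system through scalar sensors, and each measurement is either broadcast at once over a loss-free bus or discarded. We determine the smallest achievable error in the outputs and their derivatives (below the relative degree) at given communication rates. The result holds under fast sampling, for detectable plants with Gaussian process noise and a vector relative degree, and for every symmetric log-concave measurement noise. It is exact up to a factor that depends on the plant alone, and the noise law enters only through its hazard rate. The optimal order is attained by a threshold on the innovation together with a static nonlinear update. The linear update of Muehlebach and Trimpe loses at most a power of a logarithm, and only a constant for Laplace, Gaussian, and uniform noise. In these three cases, the advantage over time-triggered Kalman filtering is bounded, logarithmic, and polynomial, respectively.

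## I. Introduction

Event-based estimators are usually judged by a curve that shows the estimation error against the communication rate. The curve is obtained in simulation and compared with that of a periodically sampled Kalman filter. Such a comparison does not reveal how far the design is from the best possible one, or which features of the problem produce its advantage.

This article considers the architecture of Muehlebach and Trimpe [1]. Each agent broadcasts its raw measurement if the innovation exceeds a threshold, and discards it otherwise. In [1], the error under full communication is described as a lower bound for the event-based error. Yet in the data of the platoon example [1, Fig. 5], the event-based design reaches an error of 0.0092 with 15% of the measurements, while the Kalman filter reaches 0.0099 with all of them. The noise in that example is uniform, and the design uses only its variance. This raises the question of how the best achievable curve depends on the law of the noise, and whether the architecture attains it.

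We answer this question up to constants, for symmetric log-concave noise and fast-sampled plants with a vector relative degree. Let $h$ be the sampling time, and let an agent have communication rate $\rho$ and relative degree $n_i$. Let $\lambda(q)$ be the hazard rate of its noise at the magnitude that is exceeded with probability $q$. The optimal error in its output is then of order $\tau^{n_i-1/2}$, where $\tau$ solves
$$\tau\int_0^\rho\min\{1,\tau^{n_i-1/2}\lambda(q)\}^2\,dq=h .$$
The lower bound covers all estimators and all triggers that discard untransmitted measurements, including asymmetric, randomized, and adaptive ones. For uniform noise, the estimator of [1] with suitable gains and thresholds outperforms the full-communication Kalman filter by an unbounded factor, while its communication rate tends to zero.

*Related Work:* Optimal sampling rules are known for scalar plants whose state is observed exactly [2], [3]. For noisy measurements, the closest work is [4], which computes the trade-off of the innovation trigger for Gaussian noise by approximating the conditional law of the state as Gaussian. The randomized triggers of [5] make this law exactly Gaussian, and [6] treats constant parameters. These works analyze particular triggers under Gaussian noise. Herein, no approximation is made, the trigger is optimized, and the constants are independent of the noise law.

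Filters that pass the innovation through a limiter or quantizer are studied in [7], [8], for regular noise and without a transmission budget. For uniform noise and full communication, our exponent agrees with the nonregular regression rates of [9]. The logarithmic loss of a single threshold has a counterpart in hypothesis testing [10]. The proofs use Le Cam's two-point method, a version of the Hellinger-process bound [11, Ch. V], high-gain scaling [12], and the infinite gain margin of Riccati gains [13].

*Outline:* Sec. II describes the architecture and Sec. III states the problem. The lower bound is derived in Sec. IV and matched by the synthesis in Sec. V. Examples are given in Sec. VI, and Sec. VII concludes.

## II. Architecture

### A. Networked Control System

The plant $dx=(A_cx+B_cu)\,dt+G\,d\omega$, with $x\in\mathbb R^n$ and a standard Brownian motion $\omega$, is sampled with period $h$ and a zero-order hold. This yields
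$$x(k)=Ax(k-1)+Bu(k-1)+v(k-1),\qquad y_i(k)=C_ix(k)+w_i(k),\tag{1}$$
where $A=e^{A_ch}$, $v(k-1)=\int_{(k-1)h}^{kh}e^{A_c(kh-t)}G\,d\omega(t)$, and $x(0)$ is deterministic. Agent $i\in\{1,\dots,N\}$ measures the scalar $y_i$, and $C$ has rows $C_i$. Two assumptions are made throughout.

**(A1)** $(A_c,C)$ is detectable. There are integers $n_i\ge1$ such that $C_iA_c^lG=0$ for $l<n_i-1$ and the rows $C_iA_c^{n_i-1}G$, $i=1,\dots,N$, are linearly independent.

**(A2)** The $w_i(k)$ are independent of each other and of $\omega$, and $w_i(k)$ has an even log-concave density $f_i$ with variance $W_i$.

The second part of (A1) holds, for example, if $C$ has full row rank and $GG^{\mathsf T}>0$, or if there is a single output and it is excited by $\omega$. The plant may be unstable, and no agent needs to be able to detect the state alone. We write $\beta_i:=n_i-\tfrac12$.

### B. Distributed Event-Based State Estimation

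As in the performance analysis of [1], the bus is loss-free and the agents are initialized identically. They therefore share one estimate $\hat x$ and know the input $u=F\hat x$.

*1) Event Generator:* With the innovation $r_i(k):=y_i(k)-C_i\hat x(k|k-1)$, the set of transmitting agents is
$$I(k):=\{i:\ |r_i(k)|\ge\Delta_i\}.\tag{2}$$

*2) State Estimator:* The estimate evolves as
$$\hat x(k|k-1)=A\hat x(k-1)+Bu(k-1),\qquad \hat x(k)=\hat x(k|k-1)+\sum_{i\in I(k)}L_i\,g_i(r_i(k)),\tag{3}$$
where the $g_i$ are fixed odd functions. The *linear update* $g_i(r)=r$ gives the estimator of [1]. The error $e:=x-\hat x$ does not depend on $F$.

## III. Problem Formulation

Performance and agent $i$'s communication rate are measured by
$$\|z\|_{\mathcal P}^2:=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E|z(k)|^2\qquad\text{and}\qquad\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb P(i\in I(k)).$$

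The *transcript* lists, in the order of time and agent index, either the transmitted measurement or a symbol for silence. It may begin with a random seed that is independent of the noises. A protocol is called *memoryless* if $y_i(k)$ is transmitted exactly when it lies in a set determined measurably by the preceding transcript. The estimate $\hat x(k)$ and the input $u(k)$ may be any measurable functions of the transcript up to time $k$. Thus, only untransmitted measurements are forgotten, and (2), (3) is a special case.

Given bounds $\rho_i\in(0,1]$ on the rates, the objective is to find the smallest values of $\|C_iA_c^le\|_{\mathcal P}$, $0\le l<n_i$, over all memoryless protocols. If $\sum_in_i=n$, these values determine the order of $\|e\|_{\mathcal P}$.

Below, $c$ denotes sufficiently large constants and $\varepsilon$ a sufficiently small positive constant. They depend only on $(A_c,G,C)$, and not on $h$, the rates, or the noise laws. We write $a\asymp b$ if $a/c\le b\le ca$.

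## IV. Performance Analysis

### A. Hazard Rate and Time Scales

The agent index is omitted where possible. Let $T(z):=\mathbb P(w>z)$. For $q\in(0,1]$, define $b(q)\ge0$ by $2T(b(q))=q$, and set
$$\lambda(q):=\frac{f(b(q))}{T(b(q))}.$$
A log-concave density has a nondecreasing hazard rate $f/T$ [14], so $\lambda$ is nonincreasing. Since $f$ is nonincreasing on $[0,\infty)$, the product $q\lambda(q)=2f(b(q))$ is nondecreasing. Define
$$H(\rho,t):=\int_0^\rho\min\{1,t\lambda(q)\}^2dq,\qquad H^\flat(\rho,t):=\max_{0<q\le\rho}q\min\{1,t\lambda(q)\}^2 .$$
Both functions are continuous and nondecreasing in $t$, and both satisfy
$$\eta H(\rho,t)\le H(\eta\rho,t)\le H(\rho,t)\le\rho,\qquad0<\eta\le1.\tag{4}$$
The time scales $\tau_i$ and $\tau_i^\flat$ are the unique solutions of
$$\tau_i\,H_i(\rho_i,\tau_i^{\beta_i})=h,\qquad\tau_i^\flat\,H_i^\flat(\rho_i,(\tau_i^\flat)^{\beta_i})=h.\tag{5}$$
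By monotonicity, changing $H$ by a factor changes $\tau$ by at most that factor.

**Lemma IV.1.** *It holds that $\tau_i\le\tau_i^\flat\le2\tau_i\log(2\rho_i\tau_i/h)$.*

*Proof.* The integrand of $H$ is nonincreasing, so $H^\flat\le H$. It is also at most $\min\{1,H^\flat/q\}$. Splitting the integral at $q=H/2$ gives $H\le H/2+H^\flat\log(2\rho/H)$. At $t=\tau_i^{\beta_i}$ we have $H=h/\tau_i$, and the claim follows by monotonicity. ∎

### B. Lower Bound

Let $d^2(\mathsf P,\mathsf Q):=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$, and let $\mathrm{TV}\in[0,1]$ denote the total variation distance. The first lemma bounds the information in one transmit decision, including the information carried by silence. The second accumulates such bounds over time.

**Lemma IV.2.** *Let a measurement be reported if it lies in a Borel set $S$, and be replaced by silence otherwise. Let $\mathsf P_0,\mathsf P_1$ be the laws of the outcome for the measurements $w$ and $w+t$, and let $p$ be the larger of the two transmit probabilities. Then $d^2(\mathsf P_0,\mathsf P_1)\le4H(p,|t|)$.*

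**Lemma IV.3.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence, and let $d_j$ be the distance $d$ between their conditional laws of entry $j$ given the preceding entries. Then $\mathrm{TV}(\mathsf P,\mathsf Q)\le4(\mathbb E_{\mathsf P}\sum_jd_j^2)^{1/3}$.*

*Proofs.* See App. A. ∎

**Theorem IV.4.** *Let (A1), (A2) hold and let $h/\varepsilon\le\tau_i\le\varepsilon$. Then every memoryless protocol in which agent $i$ has rate at most $\rho_i$ satisfies*
$$\|C_iA_c^le\|_{\mathcal P}\ge\tau_i^{\beta_i-l}/c,\qquad0\le l<n_i,\tag{6}$$
*whatever the rates of the other agents.*

*Proof.* The contribution of the input to $x(k)$ is a function of the preceding transcript. It can be subtracted from the measurements, the transmit sets, and the estimate, so we may assume $u=0$. Let $\eta\in(0,1)$ be a small constant, let $\varepsilon\le\eta$, and put $\tau':=\eta\tau_i$. Fix $k$ with $t_0:=kh-\tau'\ge0$.

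*Step 1: a perturbation seen only by agent $i$.* Let $\mathcal D$ and $\mathcal E$ have rows $C_jA_c^{n_j-1}G$ and $C_jA_c^{n_j}$, respectively. Let $\mathcal D^\dagger$ be a right inverse of $\mathcal D$, and $\mathbf e_i$ the $i$th unit vector. On $[t_0,kh]$, solve
$$\dot\chi=A_c\chi+G\nu,\qquad\nu=\mathcal D^\dagger(\eta\,\tau'^{-1/2}\mathbf e_i-\mathcal E\chi),\qquad\chi(t_0)=0 .$$
Then $\|\nu\|_{L^2}\le c\eta$, $C_j\chi\equiv0$ for $j\ne i$, and
$$C_i\chi(t)=\frac{\eta(t-t_0)^{n_i}}{n_i!\sqrt{\tau'}}\in[0,\tau_i^{\beta_i}],\qquad\ell:=C_iA_c^l\chi(kh)=\frac{\eta\,\tau'^{\beta_i-l}}{(n_i-l)!}.$$
Replacing $\omega$ by $\omega':=\omega+\int\nu\,dt$ adds $\chi$ to the state. By the Cameron–Martin formula and Pinsker's inequality, the laws of $\omega$ and $\omega'$ are within $c\eta$ in total variation.

*Step 2: the two transcripts are close.* Let $\mathsf P_\omega$ be the law of the transcript up to time $k$, given the path $\omega$. The window $(t_0,kh]$ contains $m=\lceil\tau'/h\rceil$ samples. Let $M_k(\omega)$ be the expected number of transmissions of agent $i$ in the window under $\mathsf P_\omega$.

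Since the protocol is memoryless, the conditional laws of each entry under $\mathsf P_\omega$ and $\mathsf P_{\omega'}$ have the form in Lemma IV.2, up to a translation. They coincide except for agent $i$ in the window.

Define a third law $\mathsf Q$ that uses, after every history, whichever of the two conditional laws has the smaller transmit probability, with ties broken in favor of $\mathsf P_\omega$. Where $\mathsf Q$ differs from $\mathsf P_\omega$, the larger probability $p$ is that of $\mathsf P_\omega$. Hence, by (4) and (5),
$$d_j^2\le4H(p,\tau_i^{\beta_i})\le4(1+p/\rho_i)\,h/\tau_i .$$
The same holds with $\omega'$ in place of $\omega$. Two applications of Lemma IV.3 give
$$\mathrm{TV}(\mathsf P_\omega,\mathsf P_{\omega'})\le\Gamma_k(\omega)+\Gamma_k(\omega'),\qquad\Gamma_k:=\min\Big\{1,\ 4\Big[\frac{4h}{\tau_i}\Big(m+\frac{M_k}{\rho_i}\Big)\Big]^{1/3}\Big\}.\tag{7}$$
The long-run average of $\mathbb EM_k$ is at most $m\rho_i$, and $mh/\tau_i\le2\eta$. By Jensen's inequality, the long-run average of $\mathbb E\Gamma_k(\omega)$ is at most $4(16\eta)^{1/3}$.

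*Step 3: conclusion.* Let $\alpha_k(\omega):=\mathsf P_\omega(|C_iA_c^le(k)|<\ell/2)$. No estimate is this accurate for both paths, so
$$\alpha_k(\omega)+\alpha_k(\omega')\le1+\Gamma_k(\omega)+\Gamma_k(\omega').$$
Both $\alpha_k$ and $\Gamma_k$ take values in $[0,1]$. Step 1 therefore yields $\mathbb E\alpha_k(\omega)\le\frac12+\mathbb E\Gamma_k(\omega)+c\eta$. For small $\eta$, the long-run average of the right-hand side is at most $3/4$. It follows that $\|C_iA_c^le\|_{\mathcal P}^2\ge\ell^2/16$. ∎

## V. Synthesis

### A. Threshold and Update Function

The update must pull the error back at every amplitude while injecting little noise. We first construct such an update for one sensor, with $\sigma$ denoting the intended size of the output error.

Fix $\mu>0$, and put $\gamma:=64$ and $\theta:=\max\{2,52\mu\gamma\}$. Let $\sigma>0$, $0<q\le1/\theta$, and $b:=b(q)$. Let $\kappa:\mathbb R\to[0,1]$ be nondecreasing, right-continuous, and zero on $(-\infty,b)$, with
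$$\kappa T\le\sigma f,\qquad0<\delta:=2\,\mathbb E\kappa(w)^2\le2q\,\kappa(b).\tag{8}$$
With $\Lambda(z):=\int_{-\infty}^z\kappa$, define
$$\Delta:=b+\theta\sigma,\qquad\Phi:=\kappa+\Lambda/\Delta,\qquad g(r):=\gamma\big[\Phi(r-\theta\sigma)-\Phi(-r-\theta\sigma)\big].\tag{9}$$
The function $g$ is odd and vanishes for $|r|<\Delta$.

**Lemma V.1.** *For every $s\in\mathbb R$ and $r=\sigma s+w$,*
$$\mathbb E\big[2s\,g(r)-\mu g(r)^2\big]\ge\delta s^2+\frac\delta q\,\mathbb P(|r|\ge\Delta)-c_\mu\delta,\tag{10}$$
*where $c_\mu:=26\mu\gamma^2+\theta^2+1$.*

*Proof.* See App. B. ∎

Two choices of $\kappa$ are used.

*1) Nonlinear Update:* Let $\kappa=\min\{1,\sigma f/T\}$ on $[b,\infty)$, with $\kappa=1$ where $T=0$. Then $\delta=H(q,\sigma)$. Since $q\lambda(q)$ is nondecreasing,
$$\delta\le\int_0^\infty\min\{1,q\kappa(b)/q'\}^2dq'=2q\kappa(b),$$
so (8) holds.

*2) Linear Update:* Let $\kappa$ equal the constant $\min\{1,\sigma\lambda(q)\}$ on $[b,\infty)$. Then $\delta=q\kappa(b)^2$, and (8) holds because the hazard rate is nondecreasing. For $|r|\ge\Delta$, (9) reduces to $g(r)=\gamma\kappa(b)r/\Delta$. The constant factor can be absorbed into $L_i$, which gives the estimator of [1].

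### B. Observer Gains

**Theorem V.2.** *Let (A1), (A2) hold.*

*(i) If $\max_i\tau_i\le\varepsilon$, there are $L_i,\Delta_i,g_i$ such that, for every initial estimate, the protocol (2), (3) has rates at most $\rho_i$ and satisfies $\|e\|_{\mathcal P}\le c$ and*
$$\|C_iA_c^le\|_{\mathcal P}\le c\,\tau_i^{\beta_i-l}\qquad\text{for all }i\text{ and }0\le l<n_i.\tag{11}$$

*(ii) The same holds for the linear update, with $\tau_i^\flat$ in place of $\tau_i$ throughout.*

*Proof.* Let $\eta$ be a small constant and $\varepsilon\le\eta^2$. Until the last sentence of the proof, the constants $a$ and $c$ do not depend on $\eta$.

*Step 1: design.* Let $\bar\tau_i$ solve the relevant equation in (5) with $\eta\rho_i$ in place of $\rho_i$. By (4), this enlarges the time scale by at most $1/\eta$, so $\bar\tau_i\le\eta$. Put $\sigma_i:=\bar\tau_i^{\beta_i}$.

In case (i), use the nonlinear update with $q_i=\eta\rho_i$. In case (ii), use the linear update with $q_i$ a maximizer in $H_i^\flat(\eta\rho_i,\sigma_i)$. In both cases,
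$$\delta_i=h/\bar\tau_i\le q_i\le\eta\rho_i .$$

Let $\mathcal O$ have the rows $C_iA_c^l$, $0\le l<n_i$. These rows are independent. Otherwise, multiply a nontrivial relation by $A_c^mG$, where $m$ is the smallest value of $n_i-1-l$ occurring in it; the result contradicts (A1).

Since $(A_c,\mathcal O)$ is detectable, the reduced-order observer construction [15] gives matrices $Z$, $E$, and a Hurwitz matrix $A_0$ such that the rows of $\mathcal O$ and $Z$ form a basis and
$$ZA_c=A_0Z+E\mathcal O .$$
If $\mathcal O$ is square, $Z$ is absent.

Let $S_i$ have the rows $\bar\tau_i^{\,l-\beta_i}C_iA_c^l$, $0\le l<n_i$. Let $J$ be the upper shift matrix of size $n_i$, and let $\Pi_i>0$ solve
$$J\Pi_i+\Pi_iJ^{\mathsf T}-\Pi_i\mathbf e_1\mathbf e_1^{\mathsf T}\Pi_i+I=0.\tag{12}$$
Take $\Delta_i$ and $g_i$ from (9) with $\mu=\mathbf e_1^{\mathsf T}\Pi_i\mathbf e_1$, which is admissible for small $\eta$. Define $L_i$ by
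$$S_iL_i=\Pi_i\mathbf e_1,\qquad S_jL_i=0\quad(j\ne i),\qquad ZL_i=0 .$$

*Step 2: one time step.* Let $V_i(\zeta):=\zeta^{\mathsf T}\Pi_i^{-1}\zeta$ and $U_i(k):=\mathbb EV_i(S_ie(k))$. Let $U_0(k):=\mathbb EV_0(Ze(k))$, where $V_0$ is a strict quadratic Lyapunov function for $A_0$. With $U:=\max_{0\le i\le N}U_i$,
$$\mathbb E|e|^2\le cU,\qquad\mathbb E|\mathcal Oe|^2\le c\eta U .$$

Put $\zeta:=S_i(x(k)-\hat x(k|k-1))$ and $s:=\mathbf e_1^{\mathsf T}\zeta$. Then $r_i(k)=\sigma_is+w_i(k)$ and
$$V_i(S_ie(k))=V_i(\zeta)-2s\,g_i(r_i(k))+\mu\,g_i(r_i(k))^2 .$$
Write $\tilde V_i(\zeta):=V_i(\zeta)-\delta_i(\mathbf e_1^{\mathsf T}\zeta)^2$ and $p_i(k):=\mathbb P(i\in I(k))$. Lemma V.1, applied conditionally on $\zeta$, gives
$$U_i(k)\le\mathbb E\tilde V_i(\zeta)+c\delta_i-\frac{\delta_i}{q_i}p_i(k).$$

Taylor expansion of $e^{A_ch}$ yields
$$\zeta=e^{\delta_iJ}S_ie(k-1)+\xi+S_iv(k-1),\qquad|\xi|\le c\,\delta_i\bar\tau_i^{1/2}|e(k-1)| .$$
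The noise term is centered and independent of the other two. By (A1), its entry $l$ has variance at most $c\delta_i^{2(\beta_i-l)}\le c\delta_i$.

For small $\eta$, the form $\tilde V_i$ is positive definite, and (12) gives
$$\tilde V_i(e^{\delta_iJ}z)=V_i(z)-\delta_i|\Pi_i^{-1}z|^2+O(\delta_i^2|z|^2)\le(1-2a\delta_i)V_i(z)$$
for some $a\in(0,1)$. Young's inequality with weight $a\delta_i$ leads to
$$U_i(k)\le(1-a\delta_i)U_i(k-1)+c\delta_i\big(1+\eta U(k-1)\big)-\frac{\delta_i}{q_i}p_i(k).\tag{13}$$
Moreover,
$$Ze(k)=(I+hA_0)Ze(k-1)+hE\mathcal Oe(k-1)+O(h^2|e(k-1)|)+Zv(k-1).$$
After decreasing $a$, the same argument gives (13) for $i=0$, with $\delta_0:=h$ and without the last term.

*Step 3: long-run bounds.* Choose $\eta\le a/(2c)$, with $a,c$ from (13). Then $U(k)\le\max\{U(0),2c/a\}$ by induction. Taking upper limits in (13) shows that $U_\infty:=\limsup_k U(k)$ satisfies $aU_\infty\le c(1+\eta U_\infty)$, so $U_\infty\le2c/a$.

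Averaging (13) over $k$ bounds agent $i$'s rate by $cq_i(1+\eta U_\infty)\le2c\eta\rho_i\le\rho_i$. Undoing the scaling in $S_i$ and using the bound on $\bar\tau_i$ from Step 1 gives (11). ∎

Theorems IV.4 and V.2(i) match whenever all $\tau_i$ lie in $[h/\varepsilon,\varepsilon]$. For fixed noise laws, this is the case as soon as $\max_ih/\rho_i$ is small enough. By Lemma IV.1, the linear update is optimal up to the factor $c\log^{\beta_i-l}(2\rho_i\tau_i/h)$, provided that also $\max_i\tau_i^\flat\le\varepsilon$.

**Remark.** If $A+BF$ is Schur stable, the bound on $e$ makes the plant state bounded in mean square. Robustness to mismatches between the agents' estimates requires additional measures, such as the LMI conditions or the resets of [1]. These are not imposed here.

## VI. Examples

### A. Three Noise Laws

For the following laws, direct evaluation gives $H^\flat\asymp H$. The linear update is therefore optimal up to a constant. The Gaussian row uses that the standard normal hazard rate at $z\ge0$ is of order $1+z$.

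| Noise | Order of $W\lambda(q)^2$ | Order of $H(\rho,t)$ | Order of $\tau_i$ |
|---|---|---|---|
| Laplace | $1$ | $\rho\min\{1,\frac{t^2}{W}\}$ | $\max\{\frac h\rho,(\frac{Wh}\rho)^{1/(2n_i)}\}$ |
| Gaussian | $\log\frac2q$ | $\rho\min\{1,\frac{t^2}{W}\log\frac2\rho\}$ | $\max\{\frac h\rho,(\frac{Wh}{\rho\log(2/\rho)})^{1/(2n_i)}\}$ |
| Uniform | $q^{-2}$ | $\min\{\rho,\frac t{\sqrt W}\}$ | $\max\{\frac h\rho,(Wh^2)^{1/(2n_i+1)}\}$ |

The Laplace row also describes time-triggered Kalman filtering, whatever the actual noise law. Let $\tau_i^{\rm L}$ denote its last entry, evaluated at $\rho_i$ and $W_i$.

**Corollary VI.1.** *Let all $\tau_i^{\rm L}$ lie in $[h/\varepsilon,\varepsilon]$. Among linear estimators whose transmit schedule is independent of the noises and has rates at most $\rho_i$, the smallest value of $\|C_iA_c^le\|_{\mathcal P}$ is of order $(\tau_i^{\rm L})^{\beta_i-l}$.*

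*Proof.* The mean-square error of such an estimator is unchanged if the noise is replaced by Laplace noise of equal variance. Theorem IV.4 then gives the lower bound.

For the upper bound, transmit independently with probability $q=\eta\rho_i$. Upon transmission, use $g(r)=\delta r/(q\sigma)$ with $\delta=q\min\{1,\sigma^2/W\}/\max\{1,\mu\}$. The left-hand side of (10) becomes
$$2\delta s^2-\frac{\mu\delta^2}{q}\Big(s^2+\frac W{\sigma^2}\Big)\ge\delta s^2-\delta .$$
The proof of Theorem V.2 applies, with $\bar\tau_i$ defined by $\bar\tau_i\delta_i=h$. ∎

Every density with maximum $f(0)$ has variance at least $1/(12f(0)^2)$, so $W\lambda^2\ge1/3$. Within the range of the theorems, the event-based design is therefore never worse than this baseline by more than a constant.

For a fixed noise law, its advantage is unbounded exactly when the hazard rate is unbounded. Indeed, if $\lambda$ is bounded, then $H$ is within a fixed factor of the Laplace row. Otherwise, fix $\rho_i$ and let $h\to0$. Then $\tau_i^{\rm L}/\tau_i^\flat\ge(W_i\lambda_i(\rho_i)^2)^{1/(2n_i)}$ eventually, which is arbitrarily large for small $\rho_i$.

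For uniform noise, even the restriction to memoryless protocols can be removed. Let $\tau_i^1$ be the value of $\tau_i$ at $\rho_i=1$, and let $\tau_i^*:=\max\{\tau_i^1,h/\rho_i\}$.

**Corollary VI.2.** *Let $h/\varepsilon\le\tau_i^*\le\varepsilon$ for all $i$. Suppose that each agent may base its decisions and the content of its messages on the transcript and on all of its own measurements so far. Then (6) holds with $\tau_i^*$ in place of $\tau_i$. For uniform noises, the linear update attains this bound up to a constant.*

*Proof.* If $\tau_i^*=\tau_i^1$, apply Theorem IV.4 with all rates equal to one, since an estimator that receives every measurement can simulate the protocol.

Otherwise, repeat the proof of that theorem with $\tau'=\eta h/\rho_i$. Couple the two runs by using the same seed and measurement noise. Their transcripts agree unless agent $i$ transmits during the window in one of them. Hence the inequality in (7) holds with $\Gamma_k=\min\{1,M_k\}$, whose expectation has long-run average at most $m\rho_i\le2\eta$. Step 3 is unchanged.

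For uniform noise, the table gives $\tau_i^\flat\asymp\tau_i^*$. ∎

### B. Vehicle Platoon

In the platoon of [1], the first of $N$ unit masses measures its velocity, and every other one measures the distance to its predecessor. With independent white accelerations, (A1) holds with $n_1=1$ and $n_i=2$ for $i\ge2$, and $\sum_in_i=2N-1=n$.

Fix the noise variances, let the agents have a common rate $\rho$, and let $h/\rho\to0$. The errors in the distance estimates then have the following orders.

| Design and noise | Distance error |
|---|---|
| Best time-triggered Kalman filter, any noise | $(h/\rho)^{3/8}$ |
| Best memoryless protocol, Laplace noise | $(h/\rho)^{3/8}$ |
| Best memoryless protocol, Gaussian noise | $\big(h/(\rho\log(2/\rho))\big)^{3/8}$ |
| Best protocol, uniform noise | $\max\{h^{3/5},(h/\rho)^{3/2}\}$ |

The estimator of [1], with the parameters of Theorem V.2(ii), attains each of the last three rows. For uniform noise, the curve is flat up to constants down to $\rho=h^{3/5}$, and rises steeply below that rate. At $\rho=h^{3/5}$, the error is smaller than that of the Kalman filter with *all* measurements by a factor of order $h^{-9/40}$.

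The full-communication error is thus not a lower bound for this architecture. The flat part and the steep rise agree with the shape of [1, Fig. 5], although the bounds herein do not predict its numerical values.

## VII. Conclusion

For fast-sampled plants with a vector relative degree and symmetric log-concave measurement noise, the best trade-off between error and communication among memoryless protocols was determined up to plant-dependent constants. It is governed by the hazard rate of the noise. Two noise laws of equal variance can therefore lead to very different assessments of event-based estimation.

The architecture of [1] attains the optimal order for Laplace, Gaussian, and uniform noise. For the remaining laws, it is within a power of a logarithm, and a static nonlinearity in the update closes the gap. Whether the logarithmic loss is unavoidable for the linear update is not settled here. Sharp constants and packet loss are also left open.

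## Appendix A: Proofs of Lemmas IV.2 and IV.3

*Proof of Lemma IV.2.* For $z$ in the interior of the support of $f$, let $\alpha(z):=\min\{1,|t|f(z)/T(|z|)\}$. The monotonicity of $f$ and of $f/T$ on $[0,\infty)$ gives
$$f(z\pm t)\ge f(|z|+|t|)\ge f(z)\frac{T(|z|+|t|)}{T(|z|)}\ge f(z)(1-\alpha(z)).$$
Hence $\big(\sqrt{f(z)}-\sqrt{f(z\pm t)}\big)_+^2\le f(z)\alpha(z)^2$.

The variable $2T(|w|)$ is uniform on $(0,1)$ and $\lambda$ is nonincreasing. The integral of $f\alpha^2$ over any set of probability at most $p$ is therefore at most $H(p,|t|)$. Applying this to each of the two densities yields
$$\int_S\big(\sqrt{f(z)}-\sqrt{f(z-t)}\big)^2dz\le2H(p,|t|).\tag{14}$$

Let $p_0,p_1$ be the transmit probabilities. If $p\le1/2$, silence contributes
$$(\sqrt{1-p_0}-\sqrt{1-p_1})^2\le(\sqrt{p_0}-\sqrt{p_1})^2,$$
which is at most the left-hand side of (14) by the triangle inequality in $L^2(S)$. If $p>1/2$, the data processing inequality, (14) with $S=\mathbb R$, and (4) give $d^2\le2H(1,|t|)\le4H(p,|t|)$. ∎

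*Proof of Lemma IV.3.* Put $D:=\mathbb E_{\mathsf P}\sum_jd_j^2$ and $\alpha:=D^{1/3}$. We may assume $0<\alpha<1$. Let $\xi_j$ be the square root of the ratio of the $j$th conditional densities of $\mathsf Q$ and $\mathsf P$, and let $R_j:=\xi_1\cdots\xi_j$, $R_0:=1$.

Under $\mathsf P$ and given the past, $\xi_j-1$ has mean $-d_j^2/2$ and second moment at most $d_j^2$. The conditional mean of $(R_j-1)^2-(R_{j-1}-1)^2$ is thus at most $R_{j-1}d_j^2$.

Stop when $|R_j-1|$ first exceeds $\alpha$. Before that time $R_j\le2$, so Markov's inequality bounds the probability of stopping by $2D/\alpha^2=2\alpha$. With $R$ the final value of the unstopped sequence,
$$\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E_{\mathsf P}(1-R^2)_+\le2\alpha+2\alpha .\qquad∎$$

## Appendix B: Proof of Lemma V.1

*A moment bound.* For $t\ge0$, let $Y(z):=(\Lambda(z+t)-\Lambda(t))_+$. Since $\lambda(1)b=2f(0)b\ge1-q\ge1/2$, we have $T\le2\Delta f$ on $[0,\infty)$. As in Hardy's inequality,
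$$\mathbb EY(w)^2=2\int_0^\infty Y(z)\kappa(z+t)T(z)\,dz\le4\Delta\,\mathbb E[Y(w)\kappa(w+t)],$$
so $\mathbb EY(w)^2\le16\Delta^2\,\mathbb E\kappa(w+t)^2$.

Now $\Phi(w+t)\le\kappa(w+t)+Y(w)/\Delta+\Lambda(t)/\Delta$. The Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E\Phi(w+t)^2\le26\big[\mathbb E\kappa(w+t)^2+\Lambda(t)^2/\Delta^2\big].\tag{15}$$
In particular, $\mathbb E\Phi(w)^2\le13\delta$.

By symmetry, assume $s\ge0$, and put $t:=\sigma(s-\theta)$. The two terms of $g(r)/\gamma$ in (9) are never nonzero together. They are distributed as $\Phi(w+t)$ and $\Phi(w-\sigma(s+\theta))$.

*Case $s\le\theta$.* Since $\Phi$ is nondecreasing, $\mathbb Eg\ge0$ and $\mathbb Eg^2\le26\gamma^2\delta$. Moreover, $\mathbb P(|r|\ge\Delta)\le\mathbb P(|w|\ge b)=q$. This proves (10).

*Case $s>\theta$.* Define
$$D:=\mathbb E[\kappa(w+t)-\kappa(w)],\qquad m:=D+\frac{\Lambda(t)}{2\Delta}.$$
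By convexity, $\Lambda(w+t)-\Lambda(w)\ge\Lambda(t)$ for $w\ge0$, so $\mathbb Eg\ge\gamma m$.

Furthermore, $\mathbb E\kappa(w+t)^2\le\delta/2+2D$ and $\Lambda(t)/\Delta\le t/\Delta\le s/\theta$. By (15), $\mathbb Eg^2\le26\gamma^2(\delta+2sm/\theta)$. The choice of $\theta$ gives
$$\mathbb E[2sg-\mu g^2]\ge\gamma sm-26\mu\gamma^2\delta.\tag{16}$$

It remains to bound $m$ from below. By Fubini's theorem,
$$m=\int_{[b,\infty)}\Big[T(z-t)-T(z)+\frac{(t-z)_+}{2\Delta}\Big]d\kappa(z).\tag{17}$$
If $t\le2z$, the bracket is at least $tf(z)\ge t\kappa(z)T(z)/\sigma$. If $t>2z$, it is at least $t/(4\Delta)$, and
$$\kappa(z)T(z)\Delta\le\sigma f(z)b+\tfrac12q\theta\sigma\le\sigma .$$
In both cases the bracket is at least $t\kappa(z)T(z)/(4\sigma)$. Right-continuity implies $\int\kappa T\,d\kappa\ge\frac12\int T\,d(\kappa^2)=\delta/4$. Therefore,
$$m\ge(s-\theta)\delta/16.\tag{18}$$

Keeping only the atom at $b$ in (17), and using (8) and $\mathbb P(|r|\ge\Delta)\le T(b-t)+T(b)$, we also obtain
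$$m\ge\kappa(b)\big[T(b-t)-T(b)\big]\ge\frac\delta{2q}\big[\mathbb P(|r|\ge\Delta)-q\big].\tag{19}$$

Since $\gamma=64$ and $s\ge1$, (18) and (19) yield
$$\gamma sm\ge32sm+2m\ge\delta(s^2-\theta^2)+\frac\delta q\,\mathbb P(|r|\ge\Delta)-\delta .$$
Together with (16), this proves (10). ∎
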